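\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{\mathcal{X}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{Sharp Convergence Thresholds of Spectral Descent\\ for Non-smooth Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
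Spectral Descent (SD) is the Muon optimizer without momentum. For convex, $L$-Lipschitz, $\mu$-sharp objectives, Yang, He and Li proved that SD converges linearly when $\kappa=\mu/L$ satisfies $1-\kappa^2<1/r$, where $r$ bounds the rank of the subgradients. We determine how much of this condition is needed. If the minimizer is unique, then $\kappa>1/\sqrt2$ suffices in every dimension, this constant is optimal, and the iteration bound drops from $\mathcal O(r\log(1/\varepsilon))$ to $\mathcal O(\sqrt r\log(r/\varepsilon))$. For arbitrary solution sets, the threshold is $1-\kappa^2=\varphi^5/r+\mathcal O(r^{-2})$, where $\varphi$ is the golden ratio and $\varphi^5\approx11.09$. We prove linear convergence on one side of it and failure of every step-size sequence on the other. We also show that Muon, with exact orthogonalization and a constant momentum parameter close enough to one, converges linearly for every $\kappa>0$. As an application, SD recovers a matrix from Gaussian measurements with up to $14.6\%$ outliers.
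\end{abstract}

\section{Introduction}
Muon \citep{jordan} updates a weight matrix along the polar factor of an averaged gradient, and it is now widely used to train large models. Most of its convergence theory assumes a smooth objective. Without smoothness, orthogonalization can destroy convergence even for convex Lipschitz functions \citep{parshakova,lai}. It is therefore natural to ask which non-smooth problems these methods do solve.

\citet[Theorem~4.1]{yang} gave an answer for Spectral Descent (SD), the momentum-free method. Let $f$ be convex, $L$-Lipschitz and $\mu$-sharp, let $r$ bound the rank of the subgradients used, and put
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\mu}{L},\qquad \tau:=\frac{1-\kappa^2}{\kappa^2},\qquad \varphi:=\frac{1+\sqrt5}{2}.
\end{equation}
They proved linear convergence under $\kappa>\sqrt{1-1/r}$, that is, $\tau<1/(r-1)$. This forces $\kappa\to1$ as the rank grows. Their one-step estimate for the Frobenius distance is tight, and they suggested that additional problem structure might relax the condition.

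\paragraph{Our Goal and Contributions.}
We locate the true threshold. The Frobenius distance need not decrease at every step, so we measure progress with other Lyapunov functions. Table~\ref{tab} compares the results with earlier work.
\begin{itemize}
\item \textit{Arbitrary solution sets.} Under the three assumptions of \citet{yang}, SD converges linearly if $\tau<\varphi^5/(r+14)$ (Theorem~\ref{thm:general}). This is weaker than their condition for every $r\ge3$.
\item \textit{A dimension-free threshold and a faster rate.} If the minimizer is unique, $\kappa>1/\sqrt2$ suffices. The contraction factor improves from $1-\Theta(1/r)$ to $1-\Theta(1/\sqrt r)$ (Theorem~\ref{thm:unique}).
\item \textit{Matching counterexamples.} SD can fail if $\tau\ge\varphi^5/r$, and it can fail with a unique minimizer if $\kappa<1/\sqrt2$ (Theorem~\ref{thm:lower}). Hence the constants $\varphi^5$ and $1/\sqrt2$ are both optimal.
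\item \textit{Momentum removes the threshold.} For every $\kappa>0$ and every solution set, Muon with a suitable constant momentum parameter converges linearly (Theorem~\ref{thm:muon}). The constants in this last result are exponentially large.
\end{itemize}

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\toprule
 & Optimizer & Minimizers & Condition & Iterations\\
\midrule
\citet{yang} & SD & any & $\tau<1/(r-1)$ & $\mathcal O(r\log\frac1\varepsilon)$\\
Theorem~\ref{thm:general} & SD & any & $\tau<\varphi^5/(r+14)$ & $\mathcal O(r\log\frac1\varepsilon)$\\
Theorem~\ref{thm:lower} & SD & any & $\tau\ge\varphi^5/r$ & can fail\\
\midrule
Theorem~\ref{thm:unique} & SD & unique & $\kappa>1/\sqrt2$ & $\mathcal O(\sqrt r\log\frac r\varepsilon)$\\
Theorem~\ref{thm:lower} & SD & unique & $\kappa<1/\sqrt2$ & can fail\\
\midrule
\citet{lai} & Muon, $\beta_t\to1$ & any & bounded iterates & asymptotic\\
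Theorem~\ref{thm:muon} & Muon, constant $\beta$ & any & $\kappa>0$ & $e^{\mathcal O(\sqrt n/\kappa)}\log\frac1\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Guarantees for non-smooth convex objectives. Here $n$ is the smaller matrix dimension and $\varepsilon$ the relative accuracy. The SD bounds are for a fixed relative margin in the condition. The result of \citet{lai} does not assume sharpness.}
\label{tab}
\end{table}

\section{Related Work}
\paragraph{Spectral Descent and Muon.}
SD goes back to \citet{carlson}; see also \citet{bernstein}. On diagonal matrices it is sign descent, which fails on a two-dimensional convex example of \citet{karimireddy}. \citet{parshakova} and \citet{lai} extended that example to Muon with any fixed momentum parameter, using objectives that depend on the parameter. Our counterexample with a unique minimizer is a variant of the same example. The high-rank counterexample needs a different construction.

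\paragraph{Non-smooth Guarantees.}
The closest work is \citet{yang}. Other positive results use error feedback \citep{parshakova}, the smoothing effect of finitely many Newton--Schulz steps \citep{li}, or an additional gradient branch \citep{lai}. \citet{lai} also prove asymptotic convergence of Muon when the momentum parameter tends to one. Their energy, the objective plus a multiple of the nuclear norm of the momentum, is the one we use in Theorem~\ref{thm:muon}. What we add there is a quantitative discrete estimate of its decay.

\paragraph{Sharpness and Envelopes.}
Geometric step sizes for sharp functions are classical \citep{goffin,davis18}, and our inductions follow the pattern of those papers and of \citet{yang}. \citet{davis19} used the Moreau envelope as a Lyapunov function for subgradient methods. \citet{chen} used non-Euclidean envelopes in stochastic approximation. Our envelope has a kernel that is cubic near zero and quadratic at infinity.

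\section{Preliminaries}
\subsection{Notations and Muon Optimizer}
We minimize $f:\R^{n_1\times n_2}\to\R$ and set $n=\min\{n_1,n_2\}$ and $\ip XY=\Tr(X^\top Y)$. Singular values $\sigma_i(X)$ are listed in decreasing order. The Frobenius, nuclear and Schatten-$p$ norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_p}$. If $G=U\Sigma V^\top$ is a compact SVD, then $\msgn(G)=UV^\top$, and $\msgn(0)=0$. Thus $\|\msgn(G)\|_F^2=\rank(G)$. The matrix $\diag(x_1,\dots,x_k)\in\R^{n_1\times n_2}$ is padded with zeros.

Muon with momentum parameter $\beta\in[0,1)$ starts from $M_{-1}=0$ and iterates
\begin{equation}\label{eq:muon}
G_t\in\partial f(X_t),\qquad M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad X_{t+1}=X_t-\eta_t\msgn(M_t).
\end{equation}
Omitting the factor $1-\beta$ gives the same iterates $X_t$.

\subsection{This work: Spectral Descent}
SD is the case $\beta=0$:
\begin{equation}\label{eq:sd}
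X_{t+1}=X_t-\eta_t\msgn(G_t),\qquad G_t\in\partial f(X_t).
\end{equation}
Throughout, $r\in\{1,\dots,n\}$ satisfies $\rank(G_t)\le r$ for all $t$. The choice $r=n$ is always valid. The subgradients are otherwise arbitrary.

Our analysis uses the two spectral functions
\begin{equation}\label{eq:potentials}
V(Z):=\frac13\|Z\|_{S_3}^3,\qquad \Psi(Z):=\sum_{i=1}^n\psi(\sigma_i(Z)),\qquad \psi(z):=\int_0^{|z|}\min\{u^2,u\}\,du .
\end{equation}
By \citet{lewis}, if $\chi:\R\to\R$ is even, convex and differentiable, then $Z\mapsto\sum_i\chi(\sigma_i(Z))$ is convex and differentiable, and its gradient at $Z=\sum_i\sigma_iu_iv_i^\top$ is $\sum_i\chi'(\sigma_i)u_iv_i^\top$. This applies to $V$ and $\Psi$. On $(0,\infty)$ the ratio $\psi'(z)/z$ is nondecreasing and $\psi'(z)/z^2$ is nonincreasing, so
\begin{equation}\label{eq:psi}
\Psi(Z)\le\tfrac12\ip{\nabla\Psi(Z)}Z,\qquad \Psi(Z/\gamma)\le\gamma^{-3}\Psi(Z)\quad(0<\gamma\le1).
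\end{equation}

\paragraph{Organization.}
Subsection~\ref{ssec:sd} treats SD and Subsection~\ref{ssec:muon} treats Muon. Section~\ref{sec:app} gives the application, and Section~\ref{sec:disc} lists what remains open. The technical lemmas and the counterexamples are proved in the appendices.

\section{Main Results}
We assume that the set $\Xs$ of minimizers is nonempty, write $f^*$ for the minimum, and fix a number $\Delta>0$ with $\Delta\ge\dist(X_0,\Xs)$. Distances are taken in the Frobenius norm.

\begin{assumption}[Convexity]\label{a1}
The function $f$ is convex.
\end{assumption}
\begin{assumption}[Lipschitz Continuity]\label{a2}
$|f(X)-f(Y)|\le L\|X-Y\|_F$ for all $X,Y$.
\end{assumption}
\begin{assumption}[Sharpness]\label{a3}
$f(X)-f^*\ge\mu\dist(X,\Xs)$ for all $X$, where $0<\mu\le L$.
\end{assumption}

For $G\in\partial f(X)$ and $Y\in\Xs$, these assumptions give
\begin{equation}\label{eq:basic}
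\|G\|_F\le L,\qquad \ip G{X-Y}\ge f(X)-f^*\ge\mu\dist(X,\Xs).
\end{equation}
In particular, $\|G\|_F\ge\mu$ whenever $X\notin\Xs$. The numbers $\kappa,\tau,\varphi$ are those of \eqref{eq:kappa}.

\subsection{Convergence Analysis of Spectral Descent}\label{ssec:sd}
We first make no assumption on the shape of $\Xs$.

\begin{theorem}[Arbitrary solution sets]\label{thm:general}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that
\[
\tau<\frac{\varphi^5}{r+14}.
\]
Set $C:=\frac\kappa2\bigl(1-\frac{(r+14)\tau}{\varphi^5}\bigr)\in(0,\frac12]$ and $\gamma:=1-\frac{C^2}{24r}$. Then SD \eqref{eq:sd} with $\eta_t=\frac{C}{4r}\gamma^t\Delta$ satisfies
\[
f(X_t)-f^*\le\tfrac94L\gamma^t\Delta,\qquad \dist(X_t,\Xs)\le3\gamma^t\Delta\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Adding a constant to $f$ or multiplying it by a positive number does not change the iterates. We may therefore assume that $f^*=0$ and
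\[
\mu=\xi:=\frac{r+14}{4\varphi^5},\qquad\text{so that}\qquad L^2=(1+\tau)\xi^2 .
\]
Since $r+14\ge2\sqrt{14r}$, we have $\sqrt r\le6\xi\le6L$. For $\epsilon>0$ define
\[
E_\epsilon(X):=\min_Z\bigl\{\epsilon^{-1}f(X-\epsilon Z)+\Psi(Z)\bigr\}.
\]
The minimum exists because $f\ge0$ and $\Psi$ is coercive. Replacing $Z$ by $Z/\gamma$ and using \eqref{eq:psi} gives $E_{\gamma\epsilon}\le\gamma^{-3}E_\epsilon$. Put $\epsilon_t:=\gamma^t\Delta/(2L)$. We prove by induction that
\begin{equation}\label{eq:inv}
E_{\epsilon_t}(X_t)\le2L^2 .
\end{equation}
For $t=0$, take $Z=0$ and use $f(X_0)\le L\Delta$.

Assume \eqref{eq:inv} at time $t$, and let $Z$ attain the minimum. Write $Y=X_t-\epsilon_tZ$, $A=\nabla\Psi(Z)$, $G=G_t$ and $D=\msgn(G)$. The optimality condition is $A\in\partial f(Y)$. Hence $\|A\|_F\le L$, and monotonicity of $\partial f$ gives
\begin{equation}\label{eq:mono}
\ip{G-A}Z\ge0 .
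\end{equation}
We have $\sigma_i(Z)\le\sigma_i(A)+\frac14$ and $\rank(G)\le r$. Von Neumann's trace inequality therefore yields
\begin{equation}\label{eq:GZ}
\ip GZ\le L\Bigl(\sum_{i\le r}\sigma_i(Z)^2\Bigr)^{1/2}\le L\Bigl(L+\frac{\sqrt r}4\Bigr)\le\frac52L^2 .
\end{equation}
Let $h:=\eta_t/\epsilon_t=CL/(2r)$. Using $Z-hD$ as a candidate in $E_{\epsilon_t}(X_{t+1})$ and applying Lemma~\ref{lem:smooth}, we get
\begin{equation}\label{eq:step}
E_{\epsilon_t}(X_{t+1})\le\epsilon_t^{-1}f(Y)+\Psi(Z-hD)\le E_{\epsilon_t}(X_t)-h\ip AD+h^2r .
\end{equation}

\textit{Case 1: $Y\notin\Xs$.} Then $\|A\|_F\ge\xi$. By \eqref{eq:mono} and Lemma~\ref{lem:general},
\[
\ip AD\ge\frac\xi2+2\xi^2-2L^2=\frac\xi2(1-4\tau\xi)=CL .
\]
So the right side of \eqref{eq:step} is at most $2L^2-C^2L^2/(4r)$.

\textit{Case 2: $Y\in\Xs$.} By \eqref{eq:psi}, \eqref{eq:mono} and \eqref{eq:GZ}, we have $E_{\epsilon_t}(X_t)=\Psi(Z)\le\frac12\ip GZ\le\frac54L^2$. Also $|\ip AD|\le L\sqrt r$ and $C\le\frac12$. So the right side of \eqref{eq:step} is at most $(\frac54+\frac14+\frac1{16})L^2\le2L^2-C^2L^2/(4r)$.

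In both cases
\[
E_{\epsilon_{t+1}}(X_{t+1})\le\gamma^{-3}\Bigl(1-\frac{C^2}{8r}\Bigr)2L^2\le2L^2
\]
by Bernoulli's inequality. This proves \eqref{eq:inv} for all $t$.

Finally, convexity, \eqref{eq:inv} and \eqref{eq:GZ} give
\[
f(X_t)\le f(Y)+\epsilon_t\ip GZ\le\tfrac92L^2\epsilon_t=\tfrac94L\gamma^t\Delta .
\]
The hypothesis implies $\tau<\varphi^5/15<7/9$, so $\kappa>3/4$. Sharpness now gives the distance bound.
\end{proof}

\begin{remark}[Comparison with the earlier condition]
For $r\ge3$ we have $\varphi^5/(r+14)>1/(r-1)$, and the ratio tends to $\varphi^5$. On the whole range $\tau<1/(r-1)$ of \citet{yang}, with $r\ge3$, we have $C\ge0.09$. Our rate there is thus at least as good as theirs up to an absolute constant. For $r\le2$ their condition is the weaker one, and for $r=2$ Theorem~\ref{thm:lower} shows that their threshold is optimal.
\end{remark}

When the minimizer is unique, the rank disappears from the condition.

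\begin{theorem}[Unique minimizer]\label{thm:unique}
Let Assumptions~\ref{a1}--\ref{a3} hold with $\Xs=\{X^*\}$, and suppose that $\kappa>1/\sqrt2$. Set $c:=2\kappa^2-1$ and $\gamma:=1-\frac{c^2}{7\sqrt r}$. Then SD \eqref{eq:sd} with $\eta_t=\frac{c}{2\sqrt r}\gamma^t\Delta$ satisfies
\[
\|X_t-X^*\|_{S_3}\le\gamma^t\Delta,\qquad \|X_t-X^*\|_F\le\sqrt2\,r^{1/6}\gamma^t\Delta\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Let $R_t=X_t-X^*$ and $v_t=\|R_t\|_{S_3}\le\|R_t\|_F$. By \eqref{eq:basic},
\begin{equation}\label{eq:angle}
\ip{R_t}{G_t}\ge\kappa\|R_t\|_F\|G_t\|_F,
\end{equation}
and $G_t\ne0$ unless $R_t=0$. Lemma~\ref{lem:unique} gives $\ip{\nabla V(R_t)}{\msgn(G_t)}\ge c\|R_t\|_F^2$, which also holds trivially if $R_t=0$. By Lemma~\ref{lem:smooth},
\begin{align*}
v_{t+1}^3&\le v_t^3-3c\eta_t\|R_t\|_F^2+3\eta_t^2\sqrt r\,\|R_t\|_F+\eta_t^3r\\
&\le v_t^3-\frac32c\eta_tv_t^2+\frac{5\eta_t^3r}{2c}.
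\end{align*}
The second line uses $2\eta_t^2\sqrt r\|R_t\|_F\le c\eta_t\|R_t\|_F^2+\eta_t^3r/c$ and $c\le1$.

Put $\omega=c^2/\sqrt r\in(0,1]$. We have $v_0\le\Delta$. If $v_t=y\gamma^t\Delta$ with $y\in[0,1]$, then
\[
\frac{v_{t+1}^3}{(\gamma^t\Delta)^3}\le y^2\Bigl(y-\frac34\omega\Bigr)+\frac5{16}\omega\le1-\frac7{16}\omega\le1-\frac37\omega\le\gamma^3 .
\]
The first bound follows by induction. For the second, H\"older's inequality gives
\[
\ip{R_t}{G_t}\le v_t\|G_t\|_{S_{3/2}}\le r^{1/6}v_t\|G_t\|_F .
\]
Together with \eqref{eq:angle}, this gives $\|R_t\|_F\le r^{1/6}v_t/\kappa$.
\end{proof}

\begin{remark}[Role of the exponent three]
Consider diagonal matrices, with residual $x$. By \eqref{eq:angle}, the coordinates that do not move towards zero carry at most a fraction $1-\kappa^2$ of $\sum_ix_i^2$. They may still carry most of $\sum_i|x_i|$, which is why the Frobenius distance can increase. The derivative of $\sum_i|x_i|^3$ weights coordinate $i$ by $x_i^2$, so it is negative as soon as $1-\kappa^2<\frac12$.
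\end{remark}

The next theorem shows that both thresholds are sharp. We say that SD \emph{fails on $f$ at rank $r$} if there is a nonempty open cone $\mathcal U$ with the following property. For every sequence $(\eta_t)$ and almost every $X_0\in\mathcal U$, the function $f$ is differentiable at each $X_t$, $\rank(G_t)\le r$ for all $t$, and $\inf_tf(X_t)>f^*$. In particular, no rule for choosing subgradients can prevent the failure.

\begin{theorem}[Optimality of the thresholds]\label{thm:lower}
Let $2\le r\le n$ and $\kappa\in(0,1)$. In each of the following cases there is a function $f$ satisfying Assumptions~\ref{a1}--\ref{a3} with $\mu/L=\kappa$ on which SD fails at rank $r$.
\begin{enumerate}
\item $\kappa<1/\sqrt2$. In this case $f$ can be chosen with a unique minimizer.
\item $\tau\ge\varphi^5/r$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Theorems~\ref{thm:general} and~\ref{thm:lower}, the critical value of $\tau$ for arbitrary solution sets lies between $\varphi^5/(r+14)$ and $\varphi^5/r$. The critical value of $1-\kappa^2$ is therefore $\varphi^5/r+\mathcal O(r^{-2})$. In particular, the uniqueness hypothesis in Theorem~\ref{thm:unique} cannot be dropped.

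\subsection{Convergence Analysis of Muon with Constant Momentum}\label{ssec:muon}
Below these thresholds, no choice of step sizes rescues SD. A constant momentum parameter does.

\begin{theorem}[Linear convergence for every $\kappa$]\label{thm:muon}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $K\ge\exp(80\sqrt n/\kappa)$ be an integer. Set
\[
\beta=1-\frac1K,\qquad \delta=\frac{\kappa}{200\sqrt n},\qquad \gamma=(1+\delta)^{-1/K},\qquad \eta_t=\frac{\gamma^t\Delta}{40K\sqrt n}.
\]
Then Muon \eqref{eq:muon} satisfies $f(X_t)-f^*\le2L\gamma^t\Delta$ and $\dist(X_t,\Xs)\le2\gamma^t\Delta/\kappa$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Normalize so that $L=1$ and $f^*=0$. Put $s=\sqrt n$ and $N_t=\|M_t\|_*$. Then $\|M_t\|_F\le1$ and $N_t\le s$.

We first show that the momentum is small only near $\Xs$:
\begin{equation}\label{eq:smallM}
t\ge K\ \text{ and }\ N_t<\kappa/2\quad\Longrightarrow\quad f(X_t)\le40Ks\,\eta_t .
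\end{equation}
Let $Y$ be the projection of $X_t$ onto $\Xs$. For $0\le j\le t$, \eqref{eq:basic} and Lipschitz continuity give
\[
\ip{G_{t-j}}{X_t-Y}\ge f(X_t)-2\|X_t-X_{t-j}\|_F\ge f(X_t)-2s\eta_t\sum_{i=1}^j\gamma^{-i}.
\]
Multiply by $(1-\beta)\beta^j$ and sum over $j$. We have $1-\beta^{t+1}\ge1-1/e>0.6$. Also $\beta/\gamma\le(1-1/K)(1+\delta/K)\le1-1/(2K)$, so $\sum_{i\ge1}(\beta/\gamma)^i\le2K$. Since $\|X_t-Y\|_F\le f(X_t)/\kappa$, we obtain
\[
N_tf(X_t)/\kappa\ge\ip{M_t}{X_t-Y}\ge0.6f(X_t)-4Ks\,\eta_t ,
\]
which proves \eqref{eq:smallM}.

Next let $\mathcal E_t:=f(X_t)/\eta_t+KN_t$. We claim that $\mathcal E_a\le50Ks$ for $a=K,2K,\dots$. Since $f(X_K)\le\Delta+Ks\eta_0=41Ks\eta_0$ and $\eta_0=(1+\delta)\eta_K$, the claim holds for $a=K$.

Assume it for $a$. Let $I=\{a+1,\dots,a+K\}$ and $F_t=f(X_t)/\eta_a+KN_t$, so that $F_a=\mathcal E_a$ and $\mathcal E_{a+K}\le(1+\delta)F_{a+K}$. If $N_t\ge\kappa/2$ for all $t\in I$, then Lemma~\ref{lem:energy}(ii) gives
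\[
F_{a+K}\le50Ks-\kappa K/4=(1-\delta)50Ks .
\]
Otherwise \eqref{eq:smallM} gives $F_t\le41Ks$ for some $t\in I$, and Lemma~\ref{lem:energy}(i) gives $F_{a+K}\le45Ks$. In both cases $\mathcal E_{a+K}\le50Ks$, which proves the claim.

Finally, let $a\le t\le a+K$ with $a\in\{0,K,2K,\dots\}$. We have $f(X_a)\le50Ks\eta_a$, also when $a=0$. Hence $f(X_t)\le51Ks\eta_a\le51(1+\delta)Ks\eta_t\le2\gamma^t\Delta$. Sharpness gives the distance bound.
\end{proof}

\begin{remark}[Order of quantifiers]
The counterexamples of \citet{parshakova} and \citet{lai} choose the objective after $\beta$. Theorem~\ref{thm:muon} shows that one constant $\beta$ works for all objectives with given $n$ and $\kappa$. Because $K$ is exponentially large, the theorem is qualitative and should not be read as a tuning rule.
\end{remark}

\section{Robust Matrix Recovery}\label{sec:app}
Let $A_1,\dots,A_m\in\R^{n_1\times n_2}$ have independent $\mathcal N(0,1)$ entries, and let $b_i=\ip{A_i}{X^*}+e_i$. The errors $e_i$ are arbitrary on a fixed set $\mathcal S$ with $|\mathcal S|\le pm$, and zero elsewhere. We put $d=n_1n_2$ and minimize
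\[
f(X)=\frac1m\sum_{i=1}^m|\ip{A_i}X-b_i| .
\]

\begin{corollary}[A constant fraction of outliers]\label{cor}
For every $p<(2-\sqrt2)/4=0.1464\ldots$ there are constants $C_p$ and $\kappa_p>1/\sqrt2$, depending only on $p$, with the following property. If $m\ge C_pd$, then with probability at least $1-2e^{-d/2}$ the conclusion of Theorem~\ref{thm:unique} holds for every $X_0$, with $\kappa=\kappa_p$ and $r=n$. Thus SD reaches $\|X_t-X^*\|_F\le\varepsilon\Delta$ in $\mathcal O_p(\sqrt n\log(2n/\varepsilon))$ iterations.
\end{corollary}

\begin{proof}
Fix signs $s_1,\dots,s_m$ and let
\[
W=\sup_{\|H\|_F=1}\frac1m\sum_{i=1}^ms_i\bigl(|\ip{A_i}H|-\sqrt{2/\pi}\bigr).
\]
Symmetrization and the contraction principle \citep{ledoux} give $\mathbb EW\le\frac2m\mathbb E\|\sum_iA_i\|_F\le2\sqrt{d/m}$. The variable $W$ is an $m^{-1/2}$-Lipschitz function of the Gaussian entries, so $\mathbb P(W>\mathbb EW+u)\le e^{-mu^2/2}$. Hence $W\le\zeta:=3\sqrt{d/m}$ with probability at least $1-e^{-d/2}$.

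Taking all $s_i=1$ shows that $f$ is Lipschitz with $L=\sqrt{2/\pi}+\zeta$. Taking $s_i=1$ on $\mathcal S$ and $s_i=-1$ elsewhere gives
\begin{align*}
f(X^*+H)-f(X^*)&\ge\frac1m\sum_{i\notin\mathcal S}|\ip{A_i}H|-\frac1m\sum_{i\in\mathcal S}|\ip{A_i}H|\\
&\ge\bigl((1-2p)\sqrt{2/\pi}-\zeta\bigr)\|H\|_F .
\end{align*}
Choose $\kappa_p\in(1/\sqrt2,1-2p)$. For $C_p$ large enough, $X^*$ is the unique minimizer and $f$ is $\kappa_pL$-sharp.
\end{proof}

With the same estimates of $\mu$ and $L$, the condition $\kappa>\sqrt{1-1/n}$ would allow only $p=\mathcal O(1/n)$. The corollary assumes no low-rank structure. It does not replace the low-rank guarantee of \citet{yang}, which uses fewer measurements and a regularized algorithm.

\section{Discussion}\label{sec:disc}
The conditioning that SD needs depends on the solution set. With a unique minimizer the threshold is $\kappa=1/\sqrt2$ for all $r\ge2$. For arbitrary solution sets it is $1-\kappa^2=\varphi^5/r+\mathcal O(r^{-2})$. With enough momentum there is no threshold.

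Several questions remain. We have not treated the endpoint $\kappa=1/\sqrt2$, and our two bounds for arbitrary solution sets differ by an additive $14$ in the rank. We do not prove that the factor $\sqrt r$ in Theorem~\ref{thm:unique} is optimal, and we do not know whether the exponential in Theorem~\ref{thm:muon} is necessary. Finally, the thresholds of Truncated Spectral Descent are not determined here.

\appendix
\section{Technical Lemmas for Subsection~\ref{ssec:sd}}
\subsection{Upper Bounds for the Spectral Functions}
\begin{lemma}\label{lem:smooth}
Let $D=\msgn(G)$ with $\rank(G)\le r$. For every $Z$ and every $h\ge0$,
\begin{align*}
\Psi(Z-hD)&\le\Psi(Z)-h\ip{\nabla\Psi(Z)}D+h^2r,\\
V(Z-hD)&\le V(Z)-h\ip{\nabla V(Z)}D+h^2\sqrt r\,\|Z\|_F+\tfrac13h^3r .
\end{align*}
\end{lemma}

\begin{proof}
We expand in two eigenbases, a standard device for Frobenius-norm estimates \citep[cf.][]{kittaneh}. Let $\Phi=\sum_i\chi\circ\sigma_i$ be $\Psi$ or $V$, and write $\widehat Z=\bigl(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\bigr)$. Since $\chi'$ is odd, $\chi'(\widehat Z)=\widehat{\nabla\Phi(Z)}$.

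Fix $u>0$ and put $W=Z-uD$. Let $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$ be orthonormal eigensystems of $\widehat Z$ and $\widehat W$. Then $(\lambda_j'-\lambda_i)e_i^\top e_j'=-u\,e_i^\top\widehat De_j'$. The quantity $J(u):=\ip{\nabla\Phi(W)-\nabla\Phi(Z)}{-D}$ satisfies
\[
2uJ(u)=\sum_{i,j}\bigl(\chi'(\lambda_j')-\chi'(\lambda_i)\bigr)(\lambda_j'-\lambda_i)(e_i^\top e_j')^2 .
\]
For $\Phi=\Psi$, the function $\chi'$ is $2$-Lipschitz, so $J(u)\le u\|\widehat D\|_F^2\le2ur$.

For $\Phi=V$, we have $\chi'(x)=x|x|$ and $|\chi'(x)-\chi'(y)|\le(|x|+|y|)|x-y|$. Since $\|\widehat D^2\|_F\le\sqrt{2r}$,
\[
J(u)\le\frac u2\Tr\bigl((|\widehat Z|+|\widehat W|)\widehat D^2\bigr)\le u\sqrt r\,(\|Z\|_F+\|W\|_F)\le2u\sqrt r\,\|Z\|_F+u^2r .
\]
Both claims follow from $\Phi(Z-hD)=\Phi(Z)-h\ip{\nabla\Phi(Z)}D+\int_0^hJ(u)\,du$.
\end{proof}

\subsection{Lower Bounds for the Descent Terms}
Let $Z=\sum_{i=1}^nz_iu_iv_i^\top$ be an SVD, and let $G=\sum_jg_jx_jy_j^\top$ be a compact SVD. Define $c_{ij}:=(u_i^\top x_j)(v_i^\top y_j)=\ip{u_iv_i^\top}{x_jy_j^\top}$. The Cauchy--Schwarz and Bessel inequalities give
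\begin{equation}\label{eq:overlap}
\sum_i|c_{ij}|\le1,\qquad \sum_j|c_{ij}|\le1 .
\end{equation}

\begin{lemma}[Descent term for Theorem~\ref{thm:general}]\label{lem:general}
Let $\xi=(r+14)/(4\varphi^5)$ and $A=\nabla\Psi(Z)$. If $\|A\|_F\ge\xi$, $\rank(G)\le r$ and $\ip{G-A}Z\ge0$, then
\[
\ip A{\msgn(G)}+2\|G\|_F^2\ge2\xi^2+\frac\xi2 .
\]
\end{lemma}

\begin{proof}
Denote the left side by $P$. We have $A=\sum_ia_iu_iv_i^\top$ with $z_i=\max\{\sqrt{a_i},a_i\}$.

\textit{Step 1: Reduction to singular values.}
Subtracting $4\ip{G-A}Z\ge0$ and using \eqref{eq:overlap}, we get
\[
P\ge4\sum_ia_iz_i+\sum_{i,j}\Bigl(c_{ij}(a_i-4z_ig_j)+2|c_{ij}|g_j^2\Bigr).
\]
Each term of the double sum is at least $-|c_{ij}|(2z_i^2-a_i)$. For $c_{ij}\ge0$ this follows by completing the square in $g_j$. For $c_{ij}<0$ the term is at least $-|c_{ij}|a_i$, and $a_i\le z_i^2$.

The numbers $2z_i^2-a_i=\max\{a_i,2a_i^2-a_i\}$ are nonnegative and nonincreasing in $i$. Their weights $\sum_j|c_{ij}|$ lie in $[0,1]$ and sum to at most $r$. The double sum is therefore at least $-\sum_{i\le r}(2z_i^2-a_i)$, and
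\begin{equation}\label{eq:P}
P\ge\sum_{i\le r}w(a_i)+4\sum_{i>r}a_i^2,\qquad
w(a):=\begin{cases}4a^{3/2}-a,&0\le a\le1,\\ 2a^2+a,&a\ge1.\end{cases}
\end{equation}

\textit{Step 2: A minorant of $w$.}
The ratio $w(a)/a^2$ equals $4-(2-a^{-1/2})^2$ for $a\le1$ and $2+1/a$ for $a\ge1$. On $[\frac14,\infty)$ it decreases from $4$ towards $2$, while $w$ increases. Since $\xi>\frac14$, the number $\nu:=w(\xi)/\xi^2$ lies in $(2,4)$. We claim that
\begin{equation}\label{eq:minor}
w(a)\ge\nu\min\{a,\xi\}^2-\frac{\nu+3}{40\varphi^5}\qquad\text{for all }a\ge0 .
\end{equation}
For $a\ge\frac14$ this follows from the two monotonicity properties. For $a=p^2$ with $0\le p\le\frac12$,
\[
\nu a^2-w(a)=\frac{4-\nu}2\,p^2(1-4p+2p^2)+\frac{\nu-2}2\,p^2(1-2p)^2 .
\]
The derivative of $p^2(1-4p+2p^2)$ is $2p(1-6p+4p^2)$. Its maximum on $[0,\frac12]$ is thus attained at $p_0:=(3-\sqrt5)/4=1/(2\varphi^2)$, and equals $p_0^2(\frac12-p_0)=1/(8\varphi^5)$. Also $p^2(1-2p)^2\le\frac1{64}\le\frac75\cdot\frac1{8\varphi^5}$, because $\varphi^5<11.2$. Since $\frac{4-\nu}2+\frac75\cdot\frac{\nu-2}2=\frac{\nu+3}5$, this proves \eqref{eq:minor}.

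\textit{Step 3: Summation.}
The hypothesis $\|A\|_F\ge\xi$ implies $\sum_i\min\{a_i,\xi\}^2\ge\xi^2$. Write $r=4\varphi^5(\xi-\theta)$, where $\theta:=14/(4\varphi^5)>0.315$. By \eqref{eq:P}, \eqref{eq:minor} and $\nu<4$,
\[
P\ge w(\xi)-\frac{(\nu+3)(\xi-\theta)}{10}=2\xi^2+\frac\xi2+\frac{(\nu+3)\theta-Q}{10},
\]
where $Q:=(\nu+8)\xi-10(w(\xi)-2\xi^2)$. It remains to check that $Q\le(\nu+3)\theta$.

If $\xi\ge1$, then $Q=1<5\theta$. If $\xi=p^2$ with $\frac12<p<1$, then $\nu\ge3$ and
\[
Q=1+(1-p)^2(20p^2-2),\qquad \frac{dQ}{dp}=4(1-p)(1+10p-20p^2).
\]
The maximum is attained at $p=(5+3\sqrt5)/20$, where $Q=1.834\ldots<1.89<6\theta$.
\end{proof}

\begin{lemma}[Descent term for Theorem~\ref{thm:unique}]\label{lem:unique}
If $G\ne0$ and $\ip ZG\ge\kappa\|Z\|_F\|G\|_F$ with $\kappa\ge0$, then
\[
\ip{\nabla V(Z)}{\msgn(G)}\ge(2\kappa^2-1)\|Z\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $c_{ij}^+=\max\{c_{ij},0\}$ and $T=\sum_{i,j}c_{ij}^+z_i^2$. By Cauchy--Schwarz and \eqref{eq:overlap},
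\[
\kappa\|Z\|_F\|G\|_F\le\sum_{i,j}c_{ij}^+z_ig_j\le\sqrt T\,\|G\|_F .
\]
Hence $T\ge\kappa^2\|Z\|_F^2$. Since $c_{ij}=2c_{ij}^+-|c_{ij}|$,
\[
\ip{\nabla V(Z)}{\msgn(G)}=\sum_{i,j}c_{ij}z_i^2=2T-\sum_{i,j}|c_{ij}|z_i^2\ge2T-\|Z\|_F^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Both constructions conserve a linear functional. We find finitely many distinct matrices $\Gamma_j$ of rank at most $r$, with average $\bar\Gamma$, and a nonempty open cone $\mathcal U$ such that:
\begin{itemize}
\item[(a)] $f^*=0$, and on $\mathcal U$ we have $f=\max_j\ip{\Gamma_j}\cdot$ and $\ip{\bar\Gamma}\cdot>0$;
\item[(b)] for every $j$, $\ip{\bar\Gamma}{\msgn(\Gamma_j)}=0$ and $\mathcal U+\R\msgn(\Gamma_j)=\mathcal U$.
\end{itemize}
These properties imply failure. Fix $(\eta_t)$. The sums $\sum_{t<T}\eta_t\msgn(\Gamma_{j_t})$, over all $T\ge0$ and all indices $j_t$, form a countable set. Hence, as in \citet{parshakova}, for almost every $X_0\in\mathcal U$ no point obtained by subtracting such a sum from $X_0$ lies on a hyperplane $\ip{\Gamma_i-\Gamma_j}\cdot=0$ with $i\ne j$. By induction, each $X_t$ lies in $\mathcal U$ and $\nabla f(X_t)$ is one of the $\Gamma_j$. Therefore $f(X_t)\ge\ip{\bar\Gamma}{X_t}=\ip{\bar\Gamma}{X_0}>0$ for all $t$.

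\begin{proof}[Proof of part 1]
We adapt the example of \citet{karimireddy}. Choose $\epsilon>0$ so small that, with $L=\sqrt{1+\epsilon^2}$, we have $\mu:=\kappa L<\mu_0:=(1-\epsilon)/\sqrt2$. Let $\Gamma_1=\diag(1,-\epsilon)$, $\Gamma_2=\diag(-\epsilon,1)$ and
\[
f(X)=\max\{\ip{\Gamma_1}X,\ \ip{\Gamma_2}X,\ \mu\|X\|_F\}.
\]
This function is convex, $L$-Lipschitz and $\mu$-sharp, and its only minimizer is $0$.

Write $x=(X_{11},X_{22})$ and $X'=X-\diag(x_1,x_2)$. Let
\[
\mathcal U=\{X:\ \mu\|X'\|_F<(\mu_0-\mu)(x_1+x_2)/\sqrt2\}.
\]
On $\mathcal U$ we have $x_1+x_2>0$ and
\[
\max_j\ip{\Gamma_j}X=\frac{1-\epsilon}2(x_1+x_2)+\frac{1+\epsilon}2|x_1-x_2|\ge\mu_0\|x\|_2>\mu\|x\|_2+\mu\|X'\|_F\ge\mu\|X\|_F .
\]
This gives (a). Property (b) holds because $\msgn(\Gamma_j)=\pm\diag(1,-1)$.
\end{proof}

\begin{proof}[Proof of part 2]
If $r\le11$, then $\tau>1$ and part~1 applies. So let $m=r-1\ge11$. Let $k$ be the integer nearest to $mp_0$, where $p_0=(3-\sqrt5)/4$, and put $p=k/m$. Then $|p-p_0|\le1/(2m)$ and $0<p<\frac12$. For small $\epsilon>0$ set
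\[
g=p-\epsilon(1-p)>0,\qquad a=m(1-2p)g>0 .
\]
For each $k$-element set $S\subset\{2,\dots,r\}$, let $\Gamma_S=\diag(a,y_2,\dots,y_r)$, where $y_i=1$ for $i\in S$ and $y_i=-\epsilon$ otherwise. The average of these matrices is $\bar\Gamma=\diag(a,g,\dots,g)$. Define
\[
f(X)=\max\Bigl\{0,\ \max_S\ip{\Gamma_S}X\Bigr\},\qquad \mathcal U=\{X:\ip{\bar\Gamma}X>0\}.
\]
Property (a) is clear, and (b) follows from $\ip{\bar\Gamma}{\msgn(\Gamma_S)}=a-m(1-2p)g=0$.

The function $f$ is convex and Lipschitz with $L=\|\Gamma_S\|_F$, which does not depend on $S$. We show that it is sharp with $\mu=\|\bar\Gamma\|_F$. Let $Y$ be the projection of $X\notin\Xs$ onto the polyhedral cone $\Xs$. Then $\ip{X-Y}Y=0$ and $X-Y=\sum_S\alpha_S\Gamma_S$ with $\alpha_S\ge0$. Since $\ip{\Gamma_S}{\bar\Gamma}=\mu^2$ for every $S$,
\[
\|X-Y\|_F^2=\ip{X-Y}X\le f(X)\sum_S\alpha_S,\qquad \mu^2\sum_S\alpha_S=\ip{X-Y}{\bar\Gamma}\le\mu\|X-Y\|_F .
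\]
Hence $f(X)\ge\mu\|X-Y\|_F$.

It remains to estimate $\mu/L$. As $\epsilon\to0$,
\[
\frac{\mu^2}{L^2-\mu^2}\longrightarrow\rho:=m\,\frac{p(1-2p)^2}{1-p}+\frac p{1-p}.
\]
The polynomial identity $\varphi^{-5}(1-p)-p(1-2p)^2=4(p-p_0)^2(\varphi^{-1}-p)$ gives
\[
\frac{p(1-2p)^2}{1-p}\ge\varphi^{-5}-\frac{4(p-p_0)^2}{\varphi}\ge\varphi^{-5}-\frac{0.62}{m^2}.
\]
The convex function $p/(1-p)$ has value $\varphi^{-3}$ and positive slope less than $1.54$ at $p_0$, so $p/(1-p)\ge\varphi^{-3}-0.77/m$. Since $\varphi^{-3}-\varphi^{-5}>0.14>1.39/m$, we obtain
\[
\rho\ge m\varphi^{-5}+\varphi^{-3}-\frac{1.39}m>\frac r{\varphi^5}\ge\frac1\tau=\frac{\kappa^2}{1-\kappa^2}.
\]
Thus $\mu/L>\kappa$ for small $\epsilon$. In particular $f$ is also $\kappa L$-sharp, as required.
\end{proof}

\section{Auxiliary Lemma for Subsection~\ref{ssec:muon}}
We keep the parameters of Theorem~\ref{thm:muon} and the notation $L=1$, $s=\sqrt n$, $N_t=\|M_t\|_*$ from its proof. Put $D_t=\msgn(M_t)$. In continuous time the energy decays by the chain rule \citep{lai}. In discrete time we average the subgradient inequality over many lags instead. The error is controlled by Hilbert's inequality \citep{montgomery}: for any finite set $I$ of integers, the matrix with entries $1/(u-v)$ for distinct $u,v\in I$ and zero diagonal has spectral norm at most $\pi$.

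\begin{lemma}[Energy decay over a block]\label{lem:energy}
Let $a\ge K$ be an integer, $I=\{a+1,\dots,a+K\}$ and $F_t=f(X_t)/\eta_a+KN_t$. Then:
\begin{itemize}
\item[(i)] $|F_t-F_{t-1}|\le4s$ for $a-K<t\le a+K$;
\item[(ii)] $F_{a+K}-F_a\le-\sum_{t\in I}N_t+\kappa K/4$.
\end{itemize}
\end{lemma}

\begin{proof}
For $|t-a|\le K$ we have $|\eta_t/\eta_a-1|\le\delta$. Moreover, $\|D_t\|_F\le s$, and $K(M_t-M_{t-1})=G_t-M_{t-1}$ has nuclear norm at most $2s$. This gives (i).

Let $t\in I$ and $1\le k\le K$. The matrix $G_t$ is a subgradient of $f$ at $X_t$, and $D_t$ is a subgradient of the nuclear norm at $M_t$. Therefore
\begin{align*}
f(X_t)-f(X_{t-k})&\le-\sum_{j=1}^k\eta_{t-j}\ip{G_t}{D_{t-j}},\\
K(N_t-N_{t-k})&\le\sum_{j=1}^k\ip{D_t}{G_{t-j+1}-M_{t-j}} .
\end{align*}
Since $\ip{D_t}{M_{t-j}}\ge N_t-2sj/K$ and $|\ip{G_t}{D_{t-j}}|\le s$, we get
\begin{equation}\label{eq:lag}
F_t-F_{t-k}\le\sum_{j=1}^k\Bigl(\ip{D_t}{G_{t-j+1}}-\ip{G_t}{D_{t-j}}-N_t+\delta s+\frac{2sj}K\Bigr).
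\end{equation}
Let $\ell_k=1/(k(k+1))$ for $k<K$ and $\ell_K=1/K$, so that $\sum_{k=j}^K\ell_k=1/j$. Put $H_K=\sum_{j=1}^K1/j$. Multiply \eqref{eq:lag} by $\ell_k$ and sum over $1\le k\le K$ and $t\in I$. By (i), the left side becomes
\[
\sum_{j=1}^K\frac{F_{a+K-j+1}-F_{a-j+1}}j\ge H_K(F_{a+K}-F_a)-8sK .
\]
The right side becomes $\Sigma-H_K\sum_{t\in I}N_t+H_KK\delta s+2sK$, where
\[
\Sigma=\sum_{t\in I}\sum_{j=1}^K\frac{\ip{D_t}{G_{t-j+1}}-\ip{G_t}{D_{t-j}}}j .
\]

We now bound $\Sigma$. For each $j$, at most $2j$ of the inner products involve an index outside $I$. Together they contribute at most $2sK$. The remaining terms sum to $\sum_{u,v\in I}\alpha_{uv}\ip{D_u}{G_v}$, where
\[
\alpha_{uv}=\frac1{u-v+1}\quad(u\ge v),\qquad \alpha_{uv}=\frac1{u-v}\quad(u<v).
\]
In each row, the absolute differences between $(\alpha_{uv})$ and the matrix in Hilbert's inequality sum to at most $1+\sum_{i\ge1}\frac1{i(i+1)}=2$. Applying Hilbert's inequality to each matrix entry, and then Cauchy--Schwarz, we find
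\[
\Sigma\le2sK+2sK+\pi\Bigl(\sum_{u\in I}\|D_u\|_F^2\Bigr)^{1/2}\Bigl(\sum_{v\in I}\|G_v\|_F^2\Bigr)^{1/2}\le8sK .
\]
Combining the estimates gives
\[
F_{a+K}-F_a\le-\sum_{t\in I}N_t+K\Bigl(\delta s+\frac{18s}{H_K}\Bigr).
\]
Finally, $\delta s=\kappa/200$ and $H_K\ge\log K\ge80s/\kappa$, so the bracket is at most $0.23\kappa$. This proves (ii).
\end{proof}

\end{document}
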